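\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definitn}{Definition}
\newtheorem{remrk}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\tn}[1]{|||#1|||_k}

\begin{document}
\title{Sharp Restricted Isometry and Recovery Conditions for\\
Distributed Fronthaul Compression in Cloud-RAN}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the uplink of a cloud radio access network (C-RAN), sparse user activity allows each remote radio head (RRH) to forward only a few random projections of its received signal. Consider $M$ RRHs with $R$ projections each, and $N=KN_c$ users on $N_c$ subcarriers. Rao and Lau proved that the matrix combining compression and fading has the restricted isometry property (RIP) of order $k$ when $MR\gtrsim k\log^6N$ and $M$ is large enough. In this paper, we determine every moment of its restricted isometry constant up to constant factors, for all values of $M$, $R$, $K$, $N_c$ and $k$. This gives necessary and sufficient conditions for the RIP. In the setting of Rao and Lau, the factor $\log^6N$ becomes $\log(eN/k)\min(R,\log N)$, and a factor $\log^2N$ in the number of RRHs becomes an additive $\log N_c$. We also determine, up to constants, when robust recovery of $s$ active users is possible by any decoder. Basis pursuit attains this limit with $MR\asymp s\log(eN/s)$, which can be smaller than the RIP threshold by an unbounded factor. A tradeoff between uplink capacity and fronthaul loading follows.
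\end{abstract}

\begin{IEEEkeywords}
Cloud radio access network, fronthaul compression, restricted isometry property, matching lower bounds, active user detection.
\end{IEEEkeywords}

\section{Introduction}

A C-RAN moves baseband processing from the antenna sites to a central pool of baseband units (BBUs), and its cost depends heavily on the fronthaul links between them. When few of the user equipments (UEs) transmit at once, compressive sensing (CS) can lighten these links. In the scheme of Rao and Lau \cite{RL}, each of $M$ RRHs compresses its $N_c$ subcarrier outputs to $R$ numbers, and the BBUs recover the symbols of all $N=KN_c$ UEs jointly. Their analysis rests on the following result for the aggregate measurement matrix $\Theta$ \cite[Thm.~3 and Lemma~6]{RL}. With $k_0=\min(K,k)$, if
\begin{equation}\label{eq:old}
N\ge M\gtrsim\delta^{-2}k_0\log\frac{eK}{k_0}\,\log^2N,\qquad MR\gtrsim\delta^{-2}k\log^6N,
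\end{equation}
then $\Theta$ has the RIP of order $k$ with constant $\delta$, with probability at least $1-4/N$. They suspected that the exponent $6$ is an artifact of the proof, and left open how much the structure of $\Theta$ really costs.

We know of no sharper analysis of this matrix, but related ensembles are now better understood. The chaos method of \cite{KMR} was applied to block diagonal matrices in \cite{EYRW} and to multi-sensor systems by Chun and Adcock \cite{CA}. The latter is the closest general result. For square sensor profiles that are jointly near-isometric, it requires $MR\gtrsim\delta^{-2}\Gamma^2k\log^2(2k)\log(2N)\log(2MR)$, where $\Gamma$ is the largest column norm of a profile. Rayleigh fading gives $\Gamma^2\asymp\log(MN)$, so a bound of this form still has five logarithms. The hierarchical operators of \cite{FGREW} correspond to a common compression matrix at all RRHs. For subsampled flat unitary matrices at fixed $\delta$, the bound $k\log^2k\log N$ of \cite{HR} was recently reduced to $k\log(2k)\log(2eN/k)$ \cite{BIK}; these results assume bounded entries. Finally, for matrices with independent exponential-type entries, the RIP involves a squared logarithm \cite{ALLPT} that recovery does not need \cite{FL,DLR}. None of these works identifies the threshold for $\Theta$, and three difficulties have to be overcome to do so.
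\begin{itemize}
\item \textbf{Dependent Rows and Columns.} The rows at one RRH share their fading, and the columns on one subcarrier share their compression coefficients. Conditioning on either source of randomness and using its worst-case size loses logarithmic factors.
\item \textbf{Signals with Many Scales.} A sparse vector may occupy a few strong subcarriers and many weak ones. Bounding each scale separately and adding the results loses a factor that grows with the number of scales.
\item \textbf{Converse Results under Arbitrary Path Gains.} To show that a condition is necessary, we must find the events that destroy the RIP, whatever the placement of the UEs.
\end{itemize}

In this paper, we first give matching upper and lower bounds for the restricted isometry constant of $\Theta$ (Theorem~\ref{thm:rip}). We then find the threshold for robust recovery (Theorem~\ref{thm:rec}) and apply it to the uplink capacity. The upper bound splits $\Theta\x$ into a well-spread part and a part of small Euclidean norm. Such splittings are an established way to treat quadratic empirical processes \cite{Men}; see also \cite{MRW}. Our main technical contribution is the construction of the splitting (Lemma~\ref{lem:split}), which applies Maurey's Gaussian inequality \cite{Mau} successively to groups of subcarriers. All scales are charged to one cumulative budget, a feature shared with the otherwise different argument of \cite{BIK}. The recovery proof uses an $\ell_1$ version of the RIP, as in \cite{FL}.

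\textit{Notations}: Logarithms are natural. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\vv\|_{(k)}$ is the Euclidean norm of the $k$ largest entries of $\vv$ in modulus. $\tn{\B}$ is the largest spectral norm of a principal submatrix of $\B$ of order at most $k$. A set used as a subscript selects entries or columns, and $\|X\|_{L_u}=(\E|X|^u)^{1/u}$. Unless stated otherwise, the positive constants $C,c_0$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on the gain bound $\bar g$ below, and they may change from line to line.

\section{System Model}

\subsection{C-RAN Topology}

We use the model of \cite{RL}. UE $l\in\{1,\dots,K\}$ on subcarrier $c\in\{1,\dots,N_c\}$ has index $p=(c,l)$, and $c(p)$ denotes its subcarrier. The transmitted vector $\x\in\mathbb C^N$ consists of blocks $\x_c\in\mathbb C^K$. RRH $i$ observes $\y_i=\HH_i\x+\n_i\in\mathbb C^{N_c}$, where
\[
(\HH_i\x)(c)=\sum_{p:\,c(p)=c}g_{ip}h_{ip}\,\x(p).
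\]

\begin{assumption}[Channel Model]
The coefficients $h_{ip}$ are i.i.d.\ $\mathcal{CN}(0,1)$. The path gains satisfy $0\le g_{ip}\le\bar g$ and $\sum_{i=1}^Mg_{ip}^2=M$ for every $p$.
\end{assumption}

We treat the gains as arbitrary fixed numbers. Our bounds are uniform in them, so by conditioning they also cover the random gains of \cite{RL}.

\subsection{Distributed Fronthaul Compression}

\begin{definitn}[Compression Matrices]
RRH $i$ forwards $\z_i=\A_i\y_i\in\mathbb C^R$, where $\A_i(r,c)=a_{irc}/\sqrt{MR}$. The phases $a_{irc}$ are i.i.d.\ uniform on the unit circle and independent of the channel.
\end{definitn}

Stacking the vectors $\z_i$, the matrices $\A_i\HH_i$ and the noise terms $\A_i\n_i$ gives
\[
\z=\Theta\x+\n,\qquad \Theta\big((i,r),p\big)=\frac{a_{irc(p)}\,g_{ip}h_{ip}}{\sqrt{MR}}.
\]
Note that $\E\,\Theta^H\Theta=\I$. The restricted isometry constant (RIC) is $\delta_k=\tn{\Theta^H\Theta-\I}$, and the RIP of order $k$ with constant $\delta$ is the event $\delta_k\le\delta$.

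\section{Restricted Isometry and Signal Recovery in C-RAN Systems}

\subsection{Sparse Signal Recovery Algorithm}

The receiver of \cite{RL} has a threshold $\lambda>0$ and three steps.
\begin{itemize}
\item \textbf{Step 1} \emph{(Basis Pursuit)}: Find $\hat\x$ of least $\ell_1$ norm subject to $\|\Theta\hat\x-\z\|\le\lambda$.
\item \textbf{Step 2} \emph{(Detection)}: Add UEs to a set $\hat\T$ in decreasing order of $|\hat\x(p)|$, until $\|(\I-\Theta_{\hat\T}\Theta_{\hat\T}^\dagger)\z\|\le\lambda$ or $|\hat\T|=MR$.
\item \textbf{Step 3} \emph{(Zero Forcing)}: Estimate the symbols of these UEs by $\Theta_{\hat\T}^\dagger\z$.
\end{itemize}

\subsection{Sharp Characterization of the RIP for $\Theta$}

\begin{center}
\fbox{Challenge 1: Determine the size of $\delta_k$ for all system dimensions.}
\end{center}

For $1\le k\le N$ and real $m>0$, let
\[
\psi_k(m)=\min(k,Km)\log\frac{eKm}{\min(k,Km)}.
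\]
This is the usual measure of complexity of the $k$-sparse vectors supported on $m$ given subcarriers. For $u\ge1$, set
\begin{align*}
d_k&=\psi_k(1)+\log N_c=k_0\log\frac{eK}{k_0}+\log N_c, &
D_k&=\psi_k(N_c)=k\log\frac{eN}{k},\\
\Lambda_k&=\log\frac{eN_c}{\lceil k/K\rceil}, &
m_u&=\min\Big(N_c,\Big\lceil\frac{u+\log M}{R}\Big\rceil\Big),
\end{align*}
and
\begin{equation}\label{eq:Delta}
\Delta(u)=\sqrt{\frac{d_k+u}{M}}+\sqrt{\frac{D_k}{MR}}
+\frac{\psi_k(m_u)+\log N_c+u}{M}+\frac{D_k\min(R,\Lambda_k)}{MR}.
\end{equation}

\begin{thm}[RIC of $\Theta$]\label{thm:rip}
For all positive integers $M,R,K,N_c$, all $1\le k\le N$ and all $u\ge1$,
\[
c_0\,\Delta(u)\le\|\delta_k\|_{L_u}\le C\,\Delta(u).
\]
In particular, $\E\delta_k\asymp\Delta(1)$.
\end{thm}
\begin{IEEEproof}
See Appendices \ref{app:split} and \ref{app:upper} for the upper bound and Appendix~\ref{app:lower} for the lower bound.
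\end{IEEEproof}

The function $\psi_k$ is increasing and concave, with $\psi_k(0+)=0$. Also $m_{\beta u}\le\lceil\beta\rceil m_u$ for $\beta\ge1$. Hence
\begin{equation}\label{eq:doubling}
\Delta(\beta u)\le2\beta\,\Delta(u),\qquad\beta\ge1.
\end{equation}
This converts the moment bounds into conditions for the RIP.

\begin{cor}[Necessary and Sufficient Conditions for the RIP]\label{cor:rip}
Let $0<\delta<1$ and $u\ge1$. If
\begin{equation}\label{eq:iff}
M\ge C\Big(\frac{d_k+u}{\delta^2}+\frac{\psi_k(m_u)}{\delta}\Big),\qquad
MR\ge CD_k\Big(\frac1{\delta^2}+\frac{\min(R,\Lambda_k)}{\delta}\Big),
\end{equation}
then $\Pr(\delta_k\le\delta)\ge1-e^{-u}$. Conversely, there is a constant $u_0=u_0(\bar g)$ such that, for $u\ge u_0$, this probability bound implies (\ref{eq:iff}) with $c_0$ in place of $C$.
\end{cor}
\begin{IEEEproof}
Markov's inequality gives $\Pr(\delta_k>e\|\delta_k\|_{L_u})\le e^{-u}$, which proves sufficiency. For $t\ge1$, the Paley--Zygmund inequality, Theorem~\ref{thm:rip} and (\ref{eq:doubling}) give
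\[
\Pr\big(\delta_k>\tfrac12\|\delta_k\|_{L_t}\big)\ge\tfrac14\big(\|\delta_k\|_{L_t}/\|\delta_k\|_{L_{2t}}\big)^{2t}>e^{-u_0t}
\]
for a suitable $u_0\ge1$. With $t=u/u_0$, the assumed probability bound forces $\delta\ge\frac12\|\delta_k\|_{L_t}\gtrsim\Delta(u)$.
\end{IEEEproof}

\begin{remrk}[Comparison with (\ref{eq:old})]
Let $M\le N$, $N\ge3$ and $u=\log N$. Then $u\le d_k$, $\Lambda_k\le2\log N$ and $\psi_k(m_u)\le\min\{D_k,(1+2R^{-1}\log N)\psi_k(1)\}$. Therefore the RIP holds with probability at least $1-1/N$ as soon as
\begin{equation}\label{eq:new}
M\ge \frac{C}{\delta^{2}}\Big(k_0\log\frac{eK}{k_0}+\log N_c\Big),\qquad
MR\ge Ck\log\frac{eN}{k}\,\Big(\frac1{\delta^{2}}+\frac{\min(R,\log N)}{\delta}\Big).
\end{equation}
Both requirements in (\ref{eq:old}) are improved. For large $N$ they cannot be improved further whenever $\Lambda_k\asymp\log N$, for instance when $K\le N_c$ and $k\le\sqrt{N_c}$.
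\end{remrk}

\begin{remrk}[Interpretation of Theorem \ref{thm:rip}]
The first two terms of (\ref{eq:Delta}) are the Gaussian fluctuations within the worst subcarrier and across the whole system. The last two are caused by a single RRH whose phases happen to align on several subcarriers. The third term cannot be dropped. For $M=K$, $R=N_c=\lceil\sqrt{\log K}\rceil$, $k=N$ and $u=1$, it grows like $\sqrt{\log K}$ while the other terms stay bounded.
\end{remrk}

\subsection{Analysis of Robust Recovery and Active User Detection}

\begin{center}
\fbox{Challenge 2: Decide whether recovery must pay the extra logarithm in (\ref{eq:new}).}
\end{center}

Call a decoder $(s,\kappa)$-\emph{robust} for $\Theta$ if its error is at most $\kappa\lambda$ for every $\lambda>0$, every $s$-sparse $\x$ and every $\n$ with $\|\n\|\le\lambda$. The decoder may depend on $\Theta$ and $\lambda$.

\begin{thm}[Optimal Recovery Conditions]\label{thm:rec}
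Let $1\le s\le N$ and $u\ge1$. If
\begin{equation}\label{eq:rec}
M\ge C(d_s+u),\qquad MR\ge Cs\log(eN/s),
\end{equation}
then with probability at least $1-e^{-u}$ the following hold for all $s$-sparse $\x$:
\begin{enumerate}
\item $\|\Theta\x\|\ge\|\x\|/(12\bar g)$.
\item If $\|\n\|\le\lambda$, then Step 1 gives $\|\hat\x-\x\|\le60\bar g\lambda$.
\item If also $\x$ has support $\T\neq\emptyset$ and $\min_{p\in\T}|\x(p)|>120\bar g\lambda$, then Step 2 gives $\hat\T=\T$.
\end{enumerate}
Conversely, if an $(s,\kappa)$-robust decoder exists with probability at least $1-e^{-u}$, then (\ref{eq:rec}) holds with $C$ replaced by a positive constant depending only on $\kappa$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:rec}.
\end{IEEEproof}

\begin{remrk}[Gap Between the RIP and Recovery]
Fix $K$, $\delta$ and $u\ge u_0$. Let $s=\lfloor\sqrt{N_c}\rfloor$ and $R=\lceil\log N_c\rceil$. The RIP of order $s$ requires $M\gtrsim s\log N_c$, whereas basis pursuit is robust with $M\asymp s$. Thus no bound on the RIC of $\Theta$ could have produced (\ref{eq:rec}).
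\end{remrk}

\section{Tradeoff Between Uplink Capacity and Fronthaul Loading}

Fix a set $\T$ of $s$ active UEs. Let their symbols be $\mathcal{CN}(0,P)$ and let the $\n_i$ be standard complex Gaussian vectors, all independent of each other, the channel and the phases. The zero-forcing sum rate $R_{sum}$ of \cite{RL} is nonnegative, and on the event $\hat\T=\T$ it equals
\[
\sum_{l=1}^s\log\Big(1+\frac{P}{\Psi(l,l)}\Big),\qquad
\Psi=\Theta_\T^\dagger\A\A^H(\Theta_\T^\dagger)^H,\quad \A=\mathrm{diag}(\A_1,\dots,\A_M).
\]

\begin{cor}[Tradeoff Result]\label{cor:rate}
Suppose that $\alpha=R/N_c\le1$, that (\ref{eq:rec}) holds, and that $\lambda=(PN_c/s)^{1/4}$. Then
\[
\E R_{sum}\ge\Big(1-2e^{-u}-C\sqrt{sN_c/P}\Big)\,
s\log\Big(1+\frac{c_0M\alpha P}{1+(u+\log M)/N_c}\Big).
\]
\end{cor}
\begin{IEEEproof}
Since $\E\|\n\|^2=N_c$, we have $\Pr(\|\n\|>\lambda)\le N_c/\lambda^2$. Some active symbol has modulus at most $120\bar g\lambda$ with probability at most $s(120\bar g\lambda)^2/P$. Both bounds are $\lesssim\sqrt{sN_c/P}$. Outside these events, and on the events of Theorem~\ref{thm:rec} and Lemma~\ref{lem:basic}(ii) below with $t=u$, detection is correct and
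\[
\Psi(l,l)\le(12\bar g)^2\|\A\|^2\lesssim(N_c+u+\log M)/(MR).
\]
The claim follows.
\end{IEEEproof}

\begin{remrk}[Interpretation of Corollary \ref{cor:rate}]
All $s$ degrees of freedom are retained, up to the failure probability, at a compression rate of order $s\log(eN/s)/(MN_c)$. The corresponding rate in \cite{RL} is $s\log^6N/(MN_c)$. We do not optimize the constant $c_0$ inside the logarithm, where \cite{RL} states $1-\delta$.
\end{remrk}

\section{Conclusion}

We have determined the RIC of the C-RAN measurement matrix, and the threshold for robust recovery of all sparse inputs, up to constants that do not depend on the system dimensions. The structure of the matrix can cost a logarithmic factor in the RIP. It costs only a constant factor in the fronthaul loading needed for recovery, once there are enough RRHs to separate the users on each subcarrier.

\appendices

\section{Preliminaries}

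Throughout, the $\varepsilon$'s are independent Rademacher signs. We use the following standard facts.
\begin{itemize}
\item[(F1)] \emph{Symmetrization} \cite[Sec.~6.1]{LT}. For independent random vectors $X_i$, any seminorm and $u\ge1$, the $L_u$ norm of $\|\sum(X_i-\E X_i)\|$ is at most twice that of $\|\sum\varepsilon_iX_i\|$. For centered $X_i$, the reverse comparison also holds with factor $2$.
\item[(F2)] \emph{Maurey's inequality} \cite{Mau}. If $\Gamma$ is a standard complex Gaussian vector and $\mathcal G$ is closed, then $\E\exp(\frac12\mathrm{dist}(\Gamma,\mathcal G)^2)\le1/\Pr(\Gamma\in\mathcal G)$. This is the real inequality, whose constant is $\frac14$, applied to $\sqrt2\,\Gamma$.
\item[(F3)] For a standard Gaussian vector $\Gamma$ of length $n$ and $k'=\min(k,n)$, the $L_u$ norm of $\|\Gamma\|_{(k)}$ is $\asymp\sqrt{k'\log(en/k')+u}$.
\item[(F4)] \emph{Bernstein's inequality} \cite[Thm.~2.8.1]{Ver}. If $X_1,\dots,X_M$ are independent with sub-exponential norms at most $L$, and $t\ge1$, then $|\sum(X_i-\E X_i)|\lesssim L(\sqrt{Mt}+t)$ with probability at least $1-e^{-t}$.
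\item[(F5)] For independent uniform phases $a_c$, $\E|\sum_ca_c\vv(c)|\ge\|\vv\|/\sqrt2$. This follows from H\"older's inequality, as the fourth moment is at most $2\|\vv\|^4$.
\end{itemize}

Write $\psi=\psi_k$ and $\Lambda=\Lambda_k$, and set
\[
q(b)=b\log(eN_c/b),\quad w(b)=q(b)+\psi(b),\quad b_0=\lceil k/K\rceil,\quad\bar b=\min(k,N_c).
\]
On $(0,N_c]$, both $q$ and $w$ are nondecreasing, while $q(b)/b$ and $w(b)/b$ are nonincreasing. We have $b_0\le\bar b$, and the two cases $k\le N_c$ and $k>N_c$ give
\begin{equation}\label{eq:qD}
b_0\Lambda=q(b_0)\le q(\bar b)\le D_k,\qquad w(\bar b)\le2D_k.
\end{equation}

Let $\xi(\x)=\sqrt{MR}\,\Theta\x$ and $\tilde\A_i=\sqrt{MR}\,\A_i$. Let $\HH^{[c]}$ be the $M\times K$ matrix $M^{-1/2}(g_{ip}h_{ip})_{i,\,c(p)=c}$. If $\E_a$ denotes expectation over the phases, then $\B=\E_a\Theta^H\Theta$ is block diagonal with blocks $(\HH^{[c]})^H\HH^{[c]}$. For a fixed unit vector $\vv\in\mathbb C^K$,
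\begin{equation}\label{eq:sigma}
\HH^{[c]}\vv=M^{-1/2}(\sigma_i\gamma_i)_{i\le M},\qquad0\le\sigma_i\le\bar g,\quad\textstyle\sum_i\sigma_i^2=M,
\end{equation}
with deterministic $\sigma_i$ and i.i.d.\ $\gamma_i\sim\mathcal{CN}(0,1)$.

\begin{lemma}[Two Concentration Bounds]\label{lem:basic}
For $t\ge1$, each of the following holds with probability at least $1-e^{-t}$.

(i) $\tn{\B-\I}\lesssim\sqrt{(d_k+t)/M}+(d_k+t)/M$.

(ii) $\|(\tilde\A_i)_S\|^2\lesssim R+\log M+t+q(|S|)$ for all $i$ and all nonempty sets $S$ of subcarriers.
\end{lemma}
\begin{IEEEproof}
(i) Take $\frac14$-nets of the unit spheres of all $k_0$-dimensional coordinate subspaces of $\mathbb C^K$. They have at most $e^{C\psi(1)}$ points in total, and $\tn{\B-\I}\le2\max_{c,\vv}|\,\|\HH^{[c]}\vv\|^2-1|$ over these points. Apply (F4) to (\ref{eq:sigma}) and take a union bound.

(ii) Apply \cite[Thm.~4.4.5]{Ver} to the real and imaginary parts. For $|S|=b$, it gives $\|(\tilde\A_i)_S\|^2\lesssim R+b+y$ with probability at least $1-4e^{-y}$. Choose $y=t+\log(4M)+2q(b)$. There are at most $e^{q(b)}$ sets of size $b$, and $q(b)\ge b$, so the failure probabilities sum to at most $e^{-t}\sum_{b\ge1}e^{-b}\le e^{-t}$.
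\end{IEEEproof}

We also need a net that is closed under deleting blocks. For each nonempty $T\subseteq\{1,\dots,K\}$, let $\mathcal U_T$ be a maximal $\frac18$-separated set of unit vectors with support exactly $T$, so that $|\mathcal U_T|\le17^{2|T|}$. Let $\mathcal N$ consist of the $k$-sparse $\x$ with $\|\x\|\le1$ in which each nonzero block is $\nu_c/(8\sqrt{N_c})$ times an element of some $\mathcal U_T$, with $\nu_c$ a positive integer.

\begin{lemma}[Properties of the Net]\label{lem:net}
For Hermitian $\mathbf W$, $\tn{\mathbf W}\le2\max_{\x\in\mathcal N}|\x^H\mathbf W\x|$. For $1\le b\le\bar b$, at most $e^{Cw(b)}$ elements of $\mathcal N$ have at most $b$ nonzero blocks. In particular, $\log|\mathcal N|\lesssim D_k$.
\end{lemma}
\begin{IEEEproof}
Given a $k$-sparse unit vector, round each block norm down to a multiple of $1/(8\sqrt{N_c})$ and move each block direction to the nearest point of the relevant $\mathcal U_T$. This gives a point of $\mathcal N$ within distance $\frac14$, without enlarging the support. The quadratic form changes by at most $\frac12\tn{\mathbf W}$, which proves the first claim.

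For exactly $b$ nonzero blocks, there are at most $e^{q(b)}$ choices of subcarriers, $e^{\psi(b)}$ choices of support and $17^{2\psi(b)}$ choices of directions. Since $\sum\nu_c\le8\sqrt{bN_c}\le8N_c$, there are at most $\binom{8N_c}{b}\le8^be^{q(b)}$ choices of the $\nu_c$. Summing over the number of blocks and using (\ref{eq:qD}) finishes the proof.
\end{IEEEproof}

\section{The Splitting Lemma}\label{app:split}

\begin{lemma}[Splitting of the Measurements]\label{lem:split}
Let $u\ge1$ and
\[
Q(u)=R\big(\psi(m_u)+\log(MN_c)+u\big)+D_k\min(R,\Lambda).
\]
With probability at least $1-2e^{-u}$, every $\x\in\mathcal N$ admits a decomposition $\xi(\x)=\zeta+\zeta'$ with
\[
\|\zeta\|_4^2\le6\bar g^2\sqrt{MR},\qquad\|\zeta'\|^2\lesssim Q(u).
\]
\end{lemma}

To prove this, fix phases for which Lemma~\ref{lem:basic}(ii) holds with $t=u$, and let $\rho=R+\log M+u$. All probabilities in this appendix refer to the fading.

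\subsection{Construction of the Splitting}

The case $\x=\mathbf 0$ is trivial. Let $\x\in\mathcal N$ have $b\ge1$ nonzero blocks, and put $J=\lfloor\log_2b\rfloor$. Rank these blocks by decreasing norm, breaking ties by index. For $0\le j\le J$, let $S_j$ be the set of subcarriers with ranks in $[2^j,2^{j+1})$. Let $\x^{(j)}$ be the restriction of $\x$ to $S_j$, and let $\omega_j$ be the norm of the block of rank $2^j$. For $j\ge1$, each block with rank in $(2^{j-1},2^j]$ has norm at least $\omega_j$, so
\begin{equation}\label{eq:omega}
\textstyle\sum_{j=0}^J2^j\omega_j^2\le2.
\end{equation}

Write $(\HH_i\x)(c)=\sigma_{ic}\gamma_{ic}$, where $\sigma_{ic}\le\bar g\|\x_c\|$ is the standard deviation. If $\sigma_{ic}=0$, take $\gamma_{ic}=h_{i,(c,1)}$. Both factors depend on $\x$ only through $\x_c$. The arrays $\Gamma_j=(\gamma_{ic})_{i\le M,\,c\in S_j}$ are independent and standard complex Gaussian. Define linear maps $L_j$ by
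\[
(L_j\Gamma)(i,r)=\sum_{c\in S_j}a_{irc}\sigma_{ic}\Gamma(i,c),\qquad\text{so that}\quad\xi(\x)=\sum_{j=0}^JL_j\Gamma_j.
\]
Start from $\zeta_{-1}=\mathbf 0$. Given $\zeta_{j-1}$, consider the nonempty closed convex set
\[
\mathcal G_j=\Big\{\Gamma:\ \|\zeta_{j-1}+L_j\Gamma\|_4^2\le\|\zeta_{j-1}\|_4^2+6\bar g^2\sqrt{MR}\,\|\x^{(j)}\|^2\Big\}.
\]
Let $\Gamma_j-\eta_j$ be the point of $\mathcal G_j$ nearest to $\Gamma_j$, and set
\[
\zeta_j=\zeta_{j-1}+L_j(\Gamma_j-\eta_j),\qquad E_j=\|\eta_j\|_F^2.
\]
We take $\zeta=\zeta_J$ and $\zeta'=\sum_jL_j\eta_j$. The bound on $\|\zeta\|_4$ holds by construction, because $\sum_j\|\x^{(j)}\|^2\le1$.

\subsection{Cumulative Size of the Corrections}

For complex numbers, $\frac12(|y+v|^4+|y-v|^4)\le|y|^4+6|y|^2|v|^2+|v|^4$. Summing over coordinates and applying Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:smooth}
\min_\pm\|\y\pm\vv\|_4^2\le\|\y\|_4^2+3\|\vv\|_4^2.
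\end{equation}
Each entry of $L_j\Gamma_j$ is complex Gaussian with variance at most $\bar g^2\|\x^{(j)}\|^2$. Hence $\E\|L_j\Gamma_j\|_4^4\le2\bar g^4MR\|\x^{(j)}\|^4$, and with probability at least $\frac12$,
\[
\|L_j\Gamma_j\|_4^2\le2\bar g^2\sqrt{MR}\,\|\x^{(j)}\|^2.
\]
On this event, (\ref{eq:smooth}) places one of $\pm\Gamma_j$ in $\mathcal G_j$. The set $\mathcal G_j$ is determined by $\Gamma_0,\dots,\Gamma_{j-1}$, so by symmetry $\Pr(\Gamma_j\in\mathcal G_j\mid\Gamma_0,\dots,\Gamma_{j-1})\ge\frac14$. Applying (F2) conditionally, for $j=J,\dots,0$, gives
\[
\E\exp\Big(\tfrac12\textstyle\sum_{j\le J}E_j\Big)\le4^{J+1}.
\]
Thus $\sum_{j\le J}E_j>2C'w(2^J)+2u$ has probability at most $4^{J+1}e^{-C'w(2^J)-u}$. By Lemma~\ref{lem:net}, at most $e^{Cw(2^J)}$ net points have a given $J$, and $w(2^J)\ge2^J$. For a large constant $C'$, these probabilities sum to at most $e^{-u}$ over the whole net.

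For $j\le J$, the truncation $\x^{(0)}+\dots+\x^{(j)}$ also lies in $\mathcal N$. Its last level is $j$, and it produces the same $E_0,\dots,E_j$ as $\x$. Consequently, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:budget}
E_0+\dots+E_j\lesssim w(2^j)+u\qquad\text{for all nonzero }\x\in\mathcal N\text{ and all }j\le J.
\end{equation}
In particular, $\sum_{j\le J}E_j\lesssim D_k+u$. The rest of the proof is deterministic.

\subsection{Bound on $\zeta'$}

For a set $\mathcal J$ of levels, write $\zeta'_{\mathcal J}=\sum_{j\in\mathcal J}L_j\eta_j$. Since $\sum_c\sigma_{ic}^2\le\bar g^2$, Cauchy--Schwarz in each row gives
\begin{equation}\label{eq:trivial}
\|\zeta'_{\mathcal J}\|^2\le\bar g^2R\sum_{j\in\mathcal J}E_j.
\end{equation}
The part of $\zeta'_{\mathcal J}$ at RRH $i$ is $(\tilde\A_i)_S$ applied to the vector with entries $\sigma_{ic}\eta_j(i,c)$, where $S=\bigcup_{j\in\mathcal J}S_j$. So Lemma~\ref{lem:basic}(ii) also gives
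\begin{equation}\label{eq:spectral}
\|\zeta'_{\mathcal J}\|^2\lesssim\big(\rho+q(|S|)\big)\sum_{j\in\mathcal J}\omega_j^2E_j.
\end{equation}
If $R\le\Lambda$, then (\ref{eq:trivial}) yields $\|\zeta'\|^2\lesssim R(D_k+u)\le Q(u)$, as required. Assume now that $R>\Lambda$. Put $m=\min(m_u,\bar b)$ and divide the levels into three groups.

\emph{1) The group $\mathcal J_1$ with $2^j\le m$.} By (\ref{eq:budget}) and (\ref{eq:trivial}), $\|\zeta'_{\mathcal J_1}\|^2\lesssim R(w(m)+u)$.

\emph{2) The group $\mathcal J_2$ with $2^j>m$ and $q(2^j)\le\rho$.} If this group is nonempty, then $m<\bar b$. Hence $m=\lceil(u+\log M)/R\rceil$ and $\rho\le2Rm$. If $j^*$ is its last level, the group involves fewer than $2^{j^*+1}$ subcarriers, so $q(|S|)\le2\rho$. Using (\ref{eq:spectral}), (\ref{eq:omega}), (\ref{eq:budget}) and the monotonicity of $w(b)/b$, we get
\[
\|\zeta'_{\mathcal J_2}\|^2\lesssim\rho\max_{j\in\mathcal J_2}\frac{E_j}{2^j}\lesssim\rho\,\frac{w(m)+u}{m}\lesssim R(w(m)+u).
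\]

\emph{3) The group $\mathcal J_3$ with $2^j>m$ and $q(2^j)>\rho$.} Apply (\ref{eq:spectral}) to each level separately. The triangle inequality, Cauchy--Schwarz and (\ref{eq:omega}) give
\begin{align*}
\|\zeta'_{\mathcal J_3}\|^2&\lesssim\Big(\sum_{j\in\mathcal J_3}\omega_j\sqrt{q(2^j)E_j}\Big)^2
\le2\sum_{j\in\mathcal J_3}E_j\log\frac{eN_c}{2^j}\\
&\lesssim\Lambda(D_k+u)+\sum_{j\in\mathcal J_3:\,2^j<b_0}E_j\log\frac{b_0}{2^j}.
\end{align*}
In the last sum, $u\le\rho<q(2^j)$. Since $\psi(b)\le Kb$, (\ref{eq:budget}) gives $E_j\lesssim2^j(K+\Lambda+\log(b_0/2^j))$. By geometric decay, the sum is $\lesssim b_0(K+\Lambda)$. It is empty unless $k>K$, and in that case $b_0K\le2k\le2D_k$. With (\ref{eq:qD}) and $\Lambda<R$, we conclude that $\|\zeta'_{\mathcal J_3}\|^2\lesssim\Lambda D_k+Ru$.

Altogether, $\|\zeta'\|^2\lesssim Q(u)+Rq(m)$, and it remains to absorb $Rq(m)$. If $\log(eN_c/m)\le R$, then
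\[
q(m)\le\log(eN_c)+(m-1)R\le\log(eN_c)+u+\log M.
\]
Otherwise $\log(eN_c/m)>R>\Lambda$, so $m<b_0$. Since $y\log^2(1/y)\le1$ on $(0,1]$,
\[
Rq(m)\le m\big(\Lambda+\log(b_0/m)\big)^2\le4b_0\Lambda^2\le4\Lambda D_k.
\]
In both cases $Rq(m)\lesssim Q(u)$, and Lemma~\ref{lem:split} is proved.

\section{Proof of the Upper Bound in Theorem \ref{thm:rip}}\label{app:upper}

Given the fading, the rows of $\Theta$ are independent. By (F1) and Lemma~\ref{lem:net},
\begin{equation}\label{eq:sym}
\|\delta_k\|_{L_u}\le\big\|\,\tn{\B-\I}\big\|_{L_u}+4\|Z\|_{L_u},\qquad
Z=\frac1{MR}\max_{\x\in\mathcal N}\Big|\sum_{i,r}\varepsilon_{ir}|\xi_{ir}(\x)|^2\Big|.
\end{equation}
Let $t\ge1$, and condition on a realization for which Lemma~\ref{lem:split} holds with parameter $t$. For $\x\in\mathcal N$, write $|\xi_{ir}(\x)|^2=y_{ir}+y'_{ir}$ with $y_{ir}=\min(|\xi_{ir}(\x)|^2,2|\zeta_{ir}|^2)$. Then $0\le y'_{ir}\le2|\zeta'_{ir}|^2$, and so
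\[
\Big(\sum y_{ir}^2\Big)^{1/2}\le12\bar g^2\sqrt{MR},\qquad\sum y'_{ir}\lesssim Q(t).
\]
These numbers do not depend on the signs. Apply Hoeffding's inequality to $\sum\varepsilon_{ir}y_{ir}$ and take a union bound over $\mathcal N$. With overall probability at least $1-3e^{-t}$,
\[
Z\lesssim\sqrt{\frac{D_k+t}{MR}}+\frac{Q(t)}{MR}\lesssim\Delta(t),
\]
where we used $M^{-1}\log M\le M^{-1/2}$. By Lemma~\ref{lem:basic}(i), $\tn{\B-\I}$ obeys the same tail bound. Taking $t=\beta u$ and using (\ref{eq:doubling}), each of these two variables exceeds $C\beta\Delta(u)$ with probability at most $3e^{-\beta u}$, for every $\beta\ge1$. Integration shows that their $L_u$ norms are $\lesssim\Delta(u)$, and (\ref{eq:sym}) completes the proof.

\section{Proof of the Lower Bound in Theorem \ref{thm:rip}}\label{app:lower}

We remove the path gains by \emph{averaging}. Suppose a convex function $f$ of a finite array is invariant under a group that permutes the entries transitively. By Jensen's inequality, $f$ does not increase when every entry is replaced by the mean entry.

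\subsection{Diagonal Entries}

We have $M\delta_k\ge\max_p|\sum_ig_{ip}^2(|h_{ip}|^2-1)|$. The $L_u$ norm of the right side is convex in $(g_{ip}^2)$ and invariant under permutations of $i$ and of $p$. By averaging, we may replace each $g_{ip}^2$ by $1$. Subtracting an independent copy of each $|h_{ip}|^2-1$ increases the norm by at most a factor $2$. The differences have the Laplace law, which is the law of $\sqrt{2W}\,Y$ for independent standard exponential $W$ and real standard normal $Y$. By Jensen's inequality, we may replace each $\sqrt{2W}$ by its mean. Then (F3) gives
\begin{equation}\label{eq:diag}
\|\delta_k\|_{L_u}\gtrsim\sqrt{(\log N+u)/M}.
\end{equation}

\subsection{Off-Diagonal Entries}

Consider either the $n=K$ columns of one subcarrier, with $R'=1$, or all $n=N$ columns, with $R'=R$. With $k'=\min(k,n)$, we claim that
\begin{equation}\label{eq:off}
\E\delta_k\gtrsim\sqrt{k'\log(en/k')/(MR')}.
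\end{equation}
If $k'=1$ or $n<2\bar g^2$, this follows from (\ref{eq:diag}). Otherwise, for $p,p'$ among these columns, put $\tau_{pp'}^2=\sum_ig_{ip}^2g_{ip'}^2\le\bar g^2M$. By Cauchy--Schwarz,
\[
\sum_{p\ne p'}\tau_{pp'}^2\ge\sum_i\Big(\sum_pg_{ip}^2\Big)^2-n\bar g^2M\ge\frac{Mn^2}{2}.
\]
We can therefore fix $p'$ such that the mean of $\tau_{pp'}$ over $p\ne p'$ is at least $\sqrt M/(2\bar g)$. Now $\delta_k\ge\|\vv\|_{(k'-1)}$, where, for $p\ne p'$,
\[
\vv(p)=(\Theta^H\Theta)(p,p')=\frac1M\sum_i\overline{h_{ip}}\,g_{ip}g_{ip'}\,h_{ip'}\chi_{ip},\qquad
\chi_{ip}=\frac1R\sum_r\overline{a_{irc(p)}}\,a_{irc(p')}.
\]
If $c(p)=c(p')$, then $\chi_{ip}=1$. Otherwise $\E|\chi_{ip}|\ge(2R)^{-1/2}$ by (F5). By rotation invariance of the $h_{ip}$, the law of $\vv$ is unchanged if each $h_{ip'}\chi_{ip}$ is replaced by its modulus. By Jensen's inequality, $\E\|\vv\|_{(k'-1)}$ does not increase if these moduli are replaced by their means. The entries then become independent Gaussians with standard deviations $\gtrsim\tau_{pp'}/(M\sqrt{R'})$. Averaging the standard deviations and applying (F3) proves (\ref{eq:off}).

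Together, (\ref{eq:diag}) and (\ref{eq:off}) give the first two terms of $\Delta(u)$.

\subsection{The Gain of a Single RRH}

Let $G=\max_i\max_\x\|\A_i\HH_i\x\|$, where $\x$ ranges over $k$-sparse unit vectors. The matrices
\[
X_i=(\A_i\HH_i)^H\A_i\HH_i-\mathrm{diag}(g_{ip}^2/M)_p
\]
are independent and centered, and their sum is $\Theta^H\Theta-\I$. By Jensen's inequality, $\max_i\tn{X_i}\le\E_\varepsilon\tn{\sum_i\varepsilon_iX_i}$. Hence (F1) and (\ref{eq:diag}) give
\[
\|G^2\|_{L_u}\le2\|\delta_k\|_{L_u}+\bar g^2/M\lesssim\|\delta_k\|_{L_u}.
\]
It remains to bound $\|G^2\|_{L_u}$ below by the last two terms of $\Delta(u)$. As a function of $(g_{ip})$, $\|G\|_{L_{2u}}$ is convex, homogeneous, and invariant under permutations of $i$, of $c$ and of $l$. The mean gain is at least $1/\bar g$. By averaging, we may assume that all $g_{ip}=1$.

Restricting $\x$ to single columns, or to one subcarrier, and using (F3), we get
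\begin{equation}\label{eq:single}
\|G^2\|_{L_u}\gtrsim(\log N+u+\psi(1))/M.
\end{equation}
Call subcarrier $c$ \emph{$r$-aligned} at RRH $i$ if $\mathrm{Re}(a_{ir'c}\overline{a_{i1c}})\ge\frac12$ for all $r'\le r$. These events have probability $3^{1-r}$ and are independent over $(i,c)$. On such a subcarrier, $|\sum_{r'\le r}a_{ir'c}|\ge r/2$. Multiply $\A_i\HH_i$ on the left by the unit row vector whose first $r$ entries are $r^{-1/2}$. The entries on aligned subcarriers then have moduli at least $\frac12\sqrt{r/(MR)}\,|h_{ip}|$. So whenever some RRH has at least $m$ subcarriers that are $r$-aligned, (F3) gives
\begin{equation}\label{eq:aligned}
\E(G^2\mid\text{phases})\gtrsim r\psi(m)/(MR).
\end{equation}

First take $r=\min(R,1+\lfloor(\Lambda-1)/3\rfloor)\ge\frac14\min(R,\Lambda)$. Since $\Lambda-1=\log(N_c/b_0)$, the number of $r$-aligned subcarriers at RRH $1$ is binomial with mean at least $\sqrt{N_cb_0}\ge1$. By the Paley--Zygmund inequality, it is at least $\frac12\sqrt{N_cb_0}$ with probability at least $\frac18$. Moreover,
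\[
\psi\big(\tfrac12\sqrt{N_cb_0}\big)\ge\tfrac12\psi\big(\sqrt{N_cb_0}\big)\ge\tfrac12k\log\big(e\sqrt{N/k}\big)\ge\tfrac14D_k.
\]
Thus (\ref{eq:aligned}) gives $\E G^2\gtrsim D_k\min(R,\Lambda)/(MR)$.

Finally, we show that $\|G^2\|_{L_u}\gtrsim\psi(m_u)/M$. If $m_u\le4$, this follows from (\ref{eq:single}). Otherwise take $r=R$ and $m=\lfloor m_u/4\rfloor\ge m_u/8$. Then $mR\log3\le(m_u-1)R\le u+\log M$. The first $m$ subcarriers are therefore all $R$-aligned at a given RRH with probability at least $e^{-u}/M$, and at some RRH with probability at least $e^{-u}/2$. By conditional Jensen and (\ref{eq:aligned}),
\[
\|G^2\|_{L_u}\gtrsim(e^{-u}/2)^{1/u}\,\psi(m)/M\gtrsim\psi(m_u)/M.
\]
With (\ref{eq:single}), this accounts for all the terms of $\Delta(u)$, and Theorem~\ref{thm:rip} is proved.

\section{Proof of Theorem \ref{thm:rec}}\label{app:rec}

\subsection{An $\ell_1$ Isometry Bound}

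Put $\mu=1/(12\bar g)$, $\ell=\lceil16/\mu^2\rceil$, $k=\min(N,(\ell+1)s)$ and $t=u+2$. Since $d_k\lesssim d_s$ and $D_k\lesssim D_s$, condition (\ref{eq:rec}) makes $(d_k+t)/M$ and $D_k/(MR)$ smaller than any prescribed constant. Define the real seminorm
\[
F(\x)=\frac1{MR}\sum_{i,r}|\mathrm{Re}\,\xi_{ir}(\x)|\le\|\Theta\x\|.
\]
We show that, with probability at least $1-3e^{-t}\ge1-e^{-u}$,
\begin{equation}\label{eq:l1}
\mu\|\x\|\le F(\x)\le2\|\x\|\qquad\text{for all $k$-sparse }\x.
\end{equation}

First, Lemma~\ref{lem:basic}(i) gives $\tn{\B}\le2$, except with probability $e^{-t}$.

Second, for a fixed unit $\vv$, (\ref{eq:sigma}) shows that $M^{-1/2}\|\HH^{[c]}\vv\|_1=M^{-1}\sum_i\sigma_i|\gamma_i|$. This has mean at least $\sqrt\pi/(2\bar g)$ and is $M^{-1/2}$-Lipschitz in $(\gamma_i)$. By Gaussian concentration, it is below $1/(2\bar g)$ with probability at most $e^{-c_0M}$. Take a union bound over $c$ and over $1/(8\bar g)$-nets of the unit spheres of the $k_0$-dimensional coordinate subspaces. There are at most $e^{Cd_k}$ events, so the total failure probability is at most $e^{-t}$. Using $\tn{\B}\le2$ to pass from the nets to the spheres, we obtain
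\[
M^{-1/2}\|\HH^{[c]}\vv\|_1\ge\|\vv\|/(4\bar g)\qquad\text{for all $c$ and all $k$-sparse }\vv.
\]
By rotation invariance and (F5), $\E_a|\mathrm{Re}\,\xi_{ir}(\x)|\ge\frac{\sqrt2}{\pi}\|\HH_i\x\|$. For $k$-sparse $\x$, Minkowski's inequality now gives
\[
\E_aF(\x)\ge\frac{\sqrt2}{\pi M}\sum_i\|\HH_i\x\|\ge\frac{\sqrt2}{\pi}\Big(\sum_c\frac{\|\HH^{[c]}\x_c\|_1^2}{M}\Big)^{1/2}\ge\frac{\|\x\|}{9\bar g}.
\]
Also $\E_aF(\x)\le(\x^H\B\x)^{1/2}\le\sqrt2\|\x\|$.

Third, let $V=\sup|F(\x)-\E_aF(\x)|$ over $k$-sparse unit vectors. The contraction principle \cite[Thm.~4.12]{LT} removes the absolute values from the summands of a Rademacher process, at the cost of a factor $2$ in $L_t$. Together with (F1), it gives
\[
\|V\|_{L_t}\le\frac4{MR}\big\|\,\|\y\|_{(k)}\big\|_{L_t},\qquad\y(p)=\sum_ig_{ip}h_{ip}\sum_r\varepsilon_{ir}a_{irc(p)}.
\]
Given the signs and phases, the $\y(p)$ are independent Gaussians with variances at most $\bar g^2\tau$, where $\tau=\max_c\sum_i|\sum_r\varepsilon_{ir}a_{irc}|^2$. Each summand has mean $R$ and sub-exponential norm $\lesssim R$. So (F4) gives $\|\tau\|_{L_t}\lesssim R(M+\log N_c+t)\lesssim MR$, and (F3) gives $\|V\|_{L_t}\lesssim\sqrt{(D_k+t)/(MR)}$. By Markov's inequality, $V\le1/(36\bar g)$ except with probability $e^{-t}$. This proves (\ref{eq:l1}).

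\subsection{Recovery and Detection}

Item 1 follows from (\ref{eq:l1}). For item 2 we use the block argument of \cite{CRT}. Let $\T$ be the support of $\x$ and $\vv=\hat\x-\x$. Then $F(\vv)\le\|\Theta\vv\|\le2\lambda$, and $\ell_1$ minimality gives $\|\vv_{\T^c}\|_1\le\|\vv_\T\|_1$. Divide $\T^c$ into sets $T_1,T_2,\dots$ of $\ell s$ indices, in decreasing order of $|\vv(p)|$; the last set may be smaller. With $\vv'=\vv_{\T\cup T_1}$,
\[
\sum_{j\ge2}\|\vv_{T_j}\|\le\frac{\|\vv_{\T^c}\|_1}{\sqrt{\ell s}}\le\frac\mu4\|\vv'\|.
\]
By (\ref{eq:l1}), $2\lambda\ge\mu\|\vv'\|-\frac\mu2\|\vv'\|$. Hence $\|\vv\|\le(1+\mu/4)\,4\lambda/\mu\le60\bar g\lambda$.

Under the hypothesis of item 3, this error bound puts the indices of $\T$ first in Step 2. For $\hat\T\subsetneq\T$, item 1 shows that the residual is at least $\mu\min_{p\in\T}|\x(p)|-\lambda>\lambda$, and $|\hat\T|<s\le MR$. For $\hat\T=\T$, the residual is at most $\|\n\|\le\lambda$. Step 2 therefore stops exactly at $\T$.

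\subsection{Converse}

Suppose that an $(s,\kappa)$-robust decoder exists. Apply it to the midpoint of $\Theta\x$ and $\Theta\x'$, with any $\lambda>\frac12\|\Theta(\x-\x')\|$. This gives
\begin{equation}\label{eq:sep}
\|\Theta(\x-\x')\|\ge\|\x-\x'\|/\kappa\qquad\text{for all $s$-sparse }\x,\x'.
\end{equation}
In particular, every column has norm at least $1/\kappa$. The norm of column $p$ is at most $\max_i|h_{ip}|$. This maximum is below $1/\kappa$ with probability $e^{-\theta M}$, independently over $p$, where $\theta=-\log(1-e^{-1/\kappa^2})$. Hence $1-e^{-u}\le\exp(-Ne^{-\theta M})$, so $Ne^{-\theta M}\le2e^{-u}$ and
\begin{equation}\label{eq:logN}
\theta M\ge\log N+u-\log2.
\end{equation}

Next, take either the $n=K$ columns of one subcarrier, whose span has dimension at most $r=M$, or all $n=N$ columns, with $r=MR$. Let $s'=\min(s,n)$. There is a $\frac12$-separated set $\mathcal X$ of $s'$-sparse vectors in the unit ball, supported on these columns, with $\log(|\mathcal X|/2)\gtrsim s'\log(en/s')$ and an absolute implied constant. If $n<8s'$, a maximal separated subset of the ball of $\mathbb C^{s'}$ has at least $4^{s'}$ points. If $n\ge8s'$, there are at least $(n/4s')^{s'/2}$ sets of size $s'$ with pairwise intersections smaller than $s'/2$ \cite[Lemma~10.12]{FR}, and we take their normalized indicators with both signs.

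Since $\E\|\Theta\x\|^2\le1$ on $\mathcal X$, the mean of $\|\Theta\x\|^2$ over $\mathcal X$ is at most $2$ with probability at least $\frac12$. As $e^{-u}<\frac12$, some realization satisfies both this bound and (\ref{eq:sep}). For it, at least half of the images $\Theta\x$ lie in a ball of radius $2$, and they are $1/(2\kappa)$-separated. Comparing volumes gives $|\mathcal X|/2\le(1+8\kappa)^{2r}$. Thus $M\gtrsim\psi_s(1)$ and $MR\gtrsim D_s$, with constants depending only on $\kappa$. Together with (\ref{eq:logN}), this proves the converse.

\end{document}
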